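\documentclass{scrartcl}

\usepackage[T1]{fontenc}
\usepackage{amsmath, amsthm, amssymb}
\usepackage[colorlinks]{hyperref}
\usepackage[top=3cm, bottom=3cm, left=2.5cm, right=3cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fh}{\mathfrak{h}}
\newcommand{\fk}{\mathfrak{k}}
\newcommand{\ft}{\mathfrak{t}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\GL}{\operatorname{GL}}
\newcommand{\SL}{\operatorname{SL}}
\newcommand{\Hom}{\operatorname{Hom}}
\newcommand{\End}{\operatorname{End}}
\newcommand{\Ad}{\operatorname{Ad}}
\newcommand{\ad}{\operatorname{ad}}
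\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Which geometries have invariants of curves based on iterated integrals?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  We classify the connected real algebraic homogeneous spaces $G/H$, of dimension at least two,
  in which curves can be recognized up to $G$ from iterated integrals.
  We allow every smooth function of the endpoints and of finitely many iterated integrals of arbitrary smooth one-forms.
  If $G/H$ is an orbit in a finite dimensional rational representation, the invariants of this kind are complete near a generic curve.
  Otherwise they are complete near no curve, and we identify the deformations that they miss.
  In projective and in M\"obius geometry all of them are locally constant.
  In these two geometries the same holds for every invariant that is computed, on a convex domain,
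  by a smooth, non-exploding, finite dimensional differential equation driven by the curve.
\end{abstract}

\section{Introduction}

A recorded curve is usually known only up to a group of transformations, and the group depends on how it was recorded.
A pen stroke on a tablet may be rotated.
Seen by a distant camera it undergoes an affine map, and seen by a nearby camera a projective one.
Other data do not lie in a vector space at all, but trace out curves of directions, lines or covariance matrices.
In each case a Lie group $G$ acts transitively on a space $M = G/H$,
and one looks for features of a curve that forget the action of $G$ and nothing else.

The classical features are curvatures \cite{Calabi}, which need derivatives of high order.
Diehl \cite{Diehl} proposed to use the iterated integrals of the curve, and found all their linear combinations that are invariant under rotations of the plane.
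Further linear groups and higher dimensions were treated in \cite{DR}.
Invariants that characterize generic curves up to orthogonal maps were constructed in \cite{DPRT}.
Integral invariants of the affine group, and of a subgroup of the projective group, go back to \cite{HH,FKK}.

For the full projective group two obstructions are known.
The group acts on no finite set of moments \cite{VanGool},
and it has no invariants that are stable on all closed plane curves \cite{Astrom}.
The available substitutes use infinite series of moments \cite{SF} or derivatives of the image \cite{Bedratyuk};
see \cite{MM} for the M\"obius group and for a survey.
These obstructions leave room for better chosen integrands, for integrals that are iterated,
and for invariants that are defined on some curves only.
The last freedom matters. A similarity invariant that is continuous at the constant curves is constant,
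and yet signed area divided by the squared distance of the endpoints is a useful one.

We allow all of this at once, and decide the question for every connected algebraic geometry of dimension at least two.
Complete invariants exist near generic curves if $M$ is an orbit in a linear representation, and near no curve otherwise.
More precisely, there is a canonical map $\pi$ from $M$ onto such an orbit.
No invariant changes when a curve is moved, with fixed endpoints, inside the fibres of $\pi$.
On the other hand the invariants determine the image of the curve under $\pi$, up to $G$ and tree-like pieces, whenever that image is nondegenerate.
The negative half is the main new point. It has a version for every Lie group,
and it also covers the infinite series of iterated integrals that solve linear differential equations.
It rests on a link with the epimorphic subalgebras and subgroups of \cite{Bergman,BienBorel}.

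Section \ref{sec:integrals} fixes the class of invariants and Section \ref{sec:main} states the main results.
In Section \ref{sec:explicit} we evaluate the criterion for classical geometries.
Section \ref{sec:application} extends the projective and the M\"obius case to nonlinear recurrent models.
The appendix contains the proofs of the theorems.

Let us also say what is not covered.
We integrate one-forms on $M$, so arc length, higher derivatives and general kernels in several points of the curve are excluded.
For groups that are not algebraic we prove only the negative half.
In the positive half we obtain the separating functions from an existence theorem and give no formulas for them.

\section{Iterated integrals of a curve}
\label{sec:integrals}

Throughout, $G$ is a Lie group with Lie algebra $\fg$, $H$ is a closed subgroup and $M = G/H$.
A \textit{curve} is a continuous, piecewise smooth map $X : [0,T] \to M$.
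We write $XY$ for concatenation and $X^{-1}$ for the reversed curve.
A \textit{deformation} is a family of curves $X^s$ that is continuous in $(s,t)$ and smooth on each piece of a fixed subdivision of $[0,T]$.
An \textit{immersed} curve is smooth, with nowhere vanishing velocity.
Immersed curves carry the $C^\infty$ topology.

For a curve in $\R^m$ the \textbf{signature} is the series in non-commuting variables $x_1, \dots, x_m$
\begin{align*}
  S(X) := \sum_{n \ge 0} \sum_{i_1, \dots, i_n} x_{i_1} \cdots x_{i_n} \int_{0 < t_1 < \dots < t_n < T} dX^{i_1}_{t_1} \cdots dX^{i_n}_{t_n}.
\end{align*}
We denote the coefficient of a word $w$ by $\langle S(X), w \rangle$, and the part of orders $1, \dots, N$ by $S_N(X)$.
Two curves have the same signature exactly when they agree up to translation, reparametrization and tree-like pieces \cite{Chen,HL,BGLY}.
Immersed curves have no tree-like pieces.
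We call a curve in $\R^m$ \textit{nondegenerate} if no curve inside a hyperplane has the same signature.
For an immersed curve this just means that it lies in no hyperplane.

A general $M$ has no preferred coordinates, so we admit all one-forms.
Let $U \subset M$ be open and let $A$ be a smooth one-form on $U$ with values in real square matrices.
For a curve $X$ in $U$ solve
\begin{align}
  \label{eq:transport}
  \dot h_t = h_t \, A( \dot X_t ), \qquad h_0 = 1,
\end{align}
and put $h(X) := h_T$. Then $h(XY) = h(X) h(Y)$ and $h(X^{-1}) = h(X)^{-1}$.
If $A$ is strictly upper triangular, the entries of $h(X)$ are finite sums of iterated integrals.
Every finite list of iterated integrals of smooth one-forms occurs among the entries for a suitable such $A$.
For general $A$ the entries are infinite series of iterated integrals.

\begin{definition}
  An \textit{integral functional} is a map
  \begin{align*}
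    F(X) = \Phi\big( X_0, X_T, h(X) \big),
  \end{align*}
  where $\Phi$ is a smooth function on an open set.
  Its domain consists of all curves in $U$ for which the right hand side is defined.
  It has \textit{finite order} if $A$ is strictly upper triangular.
  It is an \textit{integral invariant} if
  \begin{align}
    \label{eq:invariance}
    \frac{d}{d\eps}\Big|_{\eps=0} F( e^{\eps v} X ) = 0 \qquad \text{for all } v \in \fg \text{ and all } X \text{ in its domain}.
  \end{align}
  An integral invariant is \textit{global} if its domain is $G$-stable and $F(gX) = F(X)$ for all $g \in G$.
\end{definition}

Our negative results concern all integral invariants. Our positive results use only global ones of finite order.

\section{Main results}
\label{sec:main}

We begin with the motions that no invariant can register.
All modules are finite dimensional.
Following \cite{Bergman}, a subalgebra $\fh$ of a Lie algebra $\fk$ is \textit{epimorphic} in $\fk$
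if, in every $\fk$-module, each vector that is annihilated by $\fh$ is annihilated by $\fk$.
If $\fh$ is epimorphic in two subalgebras of $\fg$, then it is epimorphic in the subalgebra they generate.

\begin{definition}
  For $o \in M$ let $\fh_o$ be the Lie algebra of its stabilizer,
  and let $\fk_o$ be the largest subalgebra of $\fg$ in which $\fh_o$ is epimorphic.
  The tangent vectors $v \cdot o := \frac{d}{d\eps}|_{\eps=0} \, e^{\eps v} o$ with $v \in \fk_o$ are the \textit{blind directions} at $o$.
\end{definition}

\begin{theorem}
  \label{thm:blind}
  Let $F$ be an integral invariant on any homogeneous space.
  Let $X^s$ be a deformation with fixed endpoints inside the domain of $F$, such that $\partial_s X^s_t$ is always a blind direction.
  Then $F(X^s)$ does not depend on $s$.
\end{theorem}

We call $M$ \textit{algebraic} if $G$ is a closed group of real matrices that has finite index in its real Zariski closure,
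and $H$ is cut out of $G$ by polynomial equations.
Consider then all $H$-fixed vectors in real rational representations of $G$.
One of them, say $w$, has a stabilizer in the complex Zariski closure of $G$ that is contained in the stabilizers of all the others.
Indeed we can form direct sums, and descending chains of algebraic groups terminate.
We call
\begin{align*}
  \pi : M \to Gw, \qquad gH \mapsto gw,
\end{align*}
the \textit{linearization} of $M$.
It is injective exactly when $M$ is itself an orbit in a rational representation.
We identify the affine hull of $Gw$ with $\R^m$, on which $G$ acts by affine maps.
Two curves $X, Y$ in $\R^m$ are \textit{congruent} if, for some $g \in G$, the curves $gX$ and $Y$ have the same starting point and the same signature.

\begin{theorem}
  \label{thm:visible}
  Let $M$ be algebraic.
  \begin{enumerate}
    \item[(i)] The blind directions are exactly the vectors tangent to the fibres of $\pi$.
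    \item[(ii)] Let $m \ge 1$. The curves $X$ with nondegenerate image $\pi X$ form an increasing union of $G$-stable sets $\cO_N$,
    each given by an open condition on $S_N(\pi X)$, with the following property.
    If $X, Y \in \cO_N$ and $\pi X, \pi Y$ are not congruent,
    then some global integral invariant of finite order, defined on all of $\cO_N$, takes different values at $X$ and $Y$.
  \end{enumerate}
\end{theorem}

Two immersed curves in $M$ are \textit{congruent} if an element of $G$ maps one to an increasing reparametrization of the other.
A class of invariants is \textit{complete near} an immersed curve
if that curve has a neighbourhood $\cO$ of immersed curves in which any two non-congruent curves
are distinguished by an invariant of the class that is defined on all of $\cO$.

\begin{theorem}
  \label{thm:classification}
  Let $M$ be algebraic, connected and of dimension at least two. The following are equivalent.
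  \begin{enumerate}
    \item[(a)] $M$ is an orbit in a finite dimensional rational representation of $G$.
    \item[(b)] The global integral invariants of finite order are complete near every curve in an open dense set of immersed curves.
    \item[(c)] The integral invariants are complete near at least one immersed curve.
  \end{enumerate}
\end{theorem}

In the proof of (b) only the starting point and the ordinary signature of $\pi X$ are used.
So if any choice of integrands gives complete invariants, the linear coordinates of a representation already do.

\section{Explicit computation for classical geometries}
\label{sec:explicit}

\subsection{Projective and M\"obius geometry}

Let $G$ be the projective group of $\R P^d$ or the M\"obius group of $S^d$.
In both cases $\R^d$ is an open subset of $M$.
Let $\fh$ be the stabilizer algebra of the origin and $\ft$ the algebra of translations.
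Then
\begin{align}
  \label{eq:grading}
  \fg = \ft \oplus \fh = [\fg, \fg], \qquad [\eta, y] = y \quad \text{for } y \in \ft,
\end{align}
where $\eta \in \fh$ generates the dilations.

\begin{lemma}
  \label{lem:parabolic}
  In these geometries $\fh$ is epimorphic in $\fg$. Hence every direction is blind.
\end{lemma}
\begin{proof}
  Let $u$ be a vector of a $\fg$-module with $\fh u = 0$.
  By the Poincar\'e--Birkhoff--Witt theorem the submodule generated by $u$ is spanned by the vectors $y_1 \cdots y_k u$ with $y_i \in \ft$.
  On such a vector $\eta$ acts as multiplication by $k$.
  Since $\eta \in [\fg,\fg]$, its trace on the submodule is zero.
  So these vectors vanish for $k \ge 1$.
\end{proof}

\begin{corollary}
  \label{cor:projective}
  In projective and in M\"obius geometry every integral invariant is locally constant,
  that is, constant along every deformation inside its domain.
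\end{corollary}
\begin{proof}
  For fixed endpoints this is Theorem \ref{thm:blind}.
  Suppose next that $X^0$ has distinct endpoints.
  The group is transitive on pairs of distinct points, so there is a smooth family $g_s$ with $g_0 = 1$
  such that $g_s X^s$ has fixed endpoints for small $s$.
  By \eqref{eq:invariance} we have $F(X^s) = F(g_s X^s)$, and so the derivative at $s=0$ vanishes.
  If $X^0$ is closed, append to each $X^s$ the same short segment in a chart, and let its length tend to zero.
\end{proof}

\subsection{Further geometries}

Table \ref{tab:geometries} lists some more cases.
In the first five rows the indicated map exhibits $M$ as an orbit, so the invariants are complete near generic curves.

For the next two rows let $G = \SL_2(\R) \ltimes \R^2$, and let $\mathfrak{b} \subset \mathfrak{sl}_2$ preserve the first axis.
Lemma \ref{lem:parabolic} with $d=1$ says that $\mathfrak{b}$ is epimorphic in $\mathfrak{sl}_2$.
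A point with a line through it has stabilizer algebra $\mathfrak{b}$, and the point alone has $\mathfrak{sl}_2$.
So turning the line about the point is blind, and moving the point is not.
The stabilizer algebra of a line contains $\mathfrak{b}$ and a nonzero translation.
Since $\mathfrak{sl}_2$ and this translation generate $\fg$, every motion of a line is blind.

\begin{table}[h]
  \centering
  \caption{What integral invariants see of a generic curve, apart from its endpoints}
  \label{tab:geometries}
  \small
  \begin{tabular}{|l|l||l|l|}
    \hline
    Space & Group & Linearization & Visible \\ \hline
    $\R^d$ & Euclidean, similarity, affine & $x \mapsto (1,x)$ & everything \\
    sphere & orthogonal & unit vectors & everything \\
    hyperbolic space & isometries & hyperboloid & everything \\
    positive definite matrices & $\GL_d(\R)$ & inclusion & everything \\
    oriented lines in $\R^2$ & Euclidean & normalized equation & everything \\ \hline
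    pointed lines in $\R^2$ & equi-affine & the point & the point \\
    lines in $\R^2$ & equi-affine & constant & nothing \\ \hline
    $\R P^d$ & projective & constant & nothing \\
    $S^d$ & M\"obius & constant & nothing \\ \hline
  \end{tabular}
\end{table}

\section{Application to recognition by recurrent models}
\label{sec:application}

Corollary \ref{cor:projective} applies to any smooth classifier built on a truncated signature,
or on a matrix development as in \cite{LLN}.
If its output is exactly invariant under changes of perspective, then the output is locally constant.
One might hope to do better by updating a hidden state in a nonlinear way while the curve is read,
as neural controlled differential equations do \cite{Kidger}.
Such a model has the form
\begin{align}
  \label{eq:model}
  dZ_t = \sum_{i=1}^d V_i(Z_t) \, dX^i_t, \qquad Z_0 = z(X_0), \qquad F(X) = \Phi(Z_T).
\end{align}
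Here the $V_i$ are smooth vector fields on an open subset of some $\R^n$, the map $z$ is smooth, and $\Phi$ is smooth on an open set of states.
The starting point and the current point of the curve may be part of the state.

\begin{theorem}
  \label{thm:nonlinear}
  Let $U \subset \R^d$ be open and convex, and assume that the solution of \eqref{eq:model} exists along every curve in $U$.
  Consider $F$ on the curves in $U$ for which $\Phi(Z_T)$ is defined.
  If $F$ satisfies \eqref{eq:invariance} for the projective or for the M\"obius group, then $F$ is locally constant.
\end{theorem}

The dimension $n$ of the state is arbitrary.
For the affine group, in contrast, Theorem \ref{thm:visible} shows that models of this form distinguish any two non-congruent nondegenerate curves.

\begin{remark}
  Theorem \ref{thm:blind} remains true for functionals that are only considered, and only assumed invariant, on closed curves.
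  Indeed, if $X$ is closed, then so is every curve at which its proof evaluates $F$.
\end{remark}

\section{Appendix}
\label{sec:appendix}

We prove the four theorems first and the lemmas they use afterwards.
The idea for the negative results is to insert a thin loop into a curve and to record the response of $F$.
Such loop derivatives are familiar from gauge theory \cite{GP},
and the use of a finite dimensional space of responses is borrowed from realization theory \cite{Fliess}.

Let $R(a,b) := dA(a,b) + [A(a), A(b)]$ be the curvature of $A$.
For a deformation $P^s$ of $P = P^0$ with fixed endpoints, and $J_t := \partial_s P^s_t |_{s=0}$, we have the classical formula
\begin{align}
  \label{eq:variation}
  \partial_s h(P^s)|_{s=0} \; h(P)^{-1} = \int_0^T h_t \, R( J_t, \dot P_t ) \, h_t^{-1} \, dt.
\end{align}
Indeed, by \eqref{eq:transport} the integrand is the $t$-derivative of $(\partial_s h_t) h_t^{-1} - h_t A(J_t) h_t^{-1}$.

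Fix $o \in U$ and write $\fh = \fh_o$, $\fk = \fk_o$.
A \textit{probe} at $o$ is a family of loops $\gamma^s = P^s (P^0)^{-1}$, for small $s$,
where $P^s$ is a deformation with fixed endpoints of a curve in $U$ that starts at $o$.
We have $h(\gamma^0) = 1$, and $\delta \gamma := \partial_s h(\gamma^s)|_{s=0}$ equals \eqref{eq:variation}.

For small $v \in \fg$ let $\sigma_v$ be the curve $t \mapsto e^{tv} o$, $0 \le t \le 1$.
Then $T_v \gamma := \sigma_v \, (e^v \gamma) \, \sigma_v^{-1}$ is again a probe at $o$.
For a function $\alpha$ on probes put
\begin{align*}
  (D_v \alpha)(\gamma) := \frac{d}{d\eps}\Big|_{\eps=0} \alpha( T_{\eps v} \gamma ).
\end{align*}
Let $\alpha = \xi \circ \delta$ with $\xi$ a linear form on matrices.
Then $\alpha(T_v \gamma)$ is smooth in $v$, and so $D_v \alpha$ is linear in $v$.
For $x \in \fh$ the curve $\sigma_x$ is constant.
Hence $T_{rx} T_{\eps y} \gamma = T_{\eps \Ad(e^{rx}) y} T_{rx} \gamma$, up to constant pieces.
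Applying $\alpha$ and taking the mixed derivative at $r = \eps = 0$ gives
\begin{align}
  \label{eq:commutation}
  D_y D_x \alpha = D_x D_y \alpha + D_{[x,y]} \alpha \qquad \text{for } x \in \fh, \ y \in \fg.
\end{align}

\begin{proof}[Proof of Theorem \ref{thm:blind}]
  Fix $o \in U$. For $X$ in the domain of $F$ and a curve $Q$ in $U$ from $X_0$ to $o$, define a linear form on matrices by
  \begin{align*}
    \xi_{X,Q}(B) := \frac{d}{ds}\Big|_{s=0} \Phi\big( X_0, X_T, (1 + s \, h(Q) B h(Q)^{-1}) \, h(X) \big).
  \end{align*}
  Let $\Xi$ be the span of all these forms. It is finite dimensional.
  For every probe $\gamma$ at $o$,
  \begin{align*}
    \xi_{X,Q}(\delta\gamma) = \frac{d}{ds}\Big|_{s=0} F( Q \gamma^s Q^{-1} X ).
  \end{align*}

  Let $v \in \fg$ and $g = e^{\eps v}$.
  By \eqref{eq:invariance}, $F$ is constant along the flow of $v$ as long as the curve stays in the domain.
  So for small $\eps$ and $s$ we may apply $g^{-1}$ to the curve $Q (T_{\eps v} \gamma)^s Q^{-1} X$ without changing $F$. This yields
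  \begin{align*}
    \xi_{X,Q}\big( \delta( T_{\eps v} \gamma ) \big) = \xi_\eps( \delta \gamma ),
    \qquad \xi_\eps := \xi_{g^{-1} X, \; g^{-1}( Q \sigma_{\eps v} )}.
  \end{align*}
  The curve $\eps \mapsto \xi_\eps$ is smooth, lies in $\Xi$ and does not depend on $\gamma$.
  Its derivative at $0$ lies in $\Xi$ too.
  Thus $\cW := \{ \xi \circ \delta : \xi \in \Xi \}$ is stable under every $D_v$.
  By Lemma \ref{lem:probes}, each $\xi_{X,Q}$ vanishes on $R(a,b)$ whenever $a, b \in T_o M$ and $a$ is blind.

  Now let $X^s$ be as in the theorem, $X = X^0$ and $J_t = \partial_s X^s_t|_{s=0}$. By \eqref{eq:variation},
  \begin{align*}
    \frac{d}{ds}\Big|_{s=0} F(X^s) = \int_0^T \xi_{X, X|_{[0,t]}} \big( R( J_t, \dot X_t ) \big) \, dt.
  \end{align*}
  The integrand vanishes, by the above with $o = X_t$. The same argument applies at every other value of $s$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:visible}]
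  (i) It suffices to consider the point $o = H$.
  Let $\hat\fh \subset \fg$ be the annihilator of $w$, so that $\hat\fh \cdot o$ is the tangent space of the fibre.
  Since $\fh w = 0$ we have $\fk \subset \hat\fh$.

  Let $\mathbf{G}, \mathbf{H}$ be the complex Zariski closures of $G, H$, and let $\mathbf{K}$ be the stabilizer of $w$ in $\mathbf{G}$.
  The Lie algebras of $\mathbf{H}$ and $\mathbf{K}$ are the complexifications of $\fh$ and $\hat\fh$.
  A subgroup is called \textit{observable} if it is the stabilizer of a vector in a rational representation.
  An observable subgroup of an observable subgroup is observable (\cite{BHM}; see also \cite[\S 2]{Grosshans}).
  Regarding complex representations as real ones, we see from the choice of $w$ that $\mathbf{K}$ lies in every observable subgroup of $\mathbf{G}$ that contains $\mathbf{H}$.

  A regular function on $\mathbf{K}/\mathbf{H}$ is an $\mathbf{H}$-fixed vector in the rational $\mathbf{K}$-module spanned by its right translates.
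  Its stabilizer is observable in $\mathbf{K}$, hence in $\mathbf{G}$, and so equals $\mathbf{K}$. Therefore
  \begin{align}
    \label{eq:constants}
    \text{every regular function on } \mathbf{K}/\mathbf{H} \text{ is constant.}
  \end{align}
  By Lemma \ref{lem:algebraic}, applied to complexified modules, $\fh$ is epimorphic in $\hat\fh$. Hence $\fk = \hat\fh$.

  (ii) With $\cV_N$ as in Lemma \ref{lem:proper}, let $\cO_N := \{ X : S_N(\pi X) \in \cV_N \}$.
  These sets are $G$-stable and increasing. By Lemma \ref{lem:nondegenerate} their union is as claimed.

  Let $X, Y \in \cO_N$, and let $\bar G$ be the image of $G$ in the affine group of $\R^m$.
  It is closed, since a rational homomorphism of real algebraic groups maps an open subgroup onto an open subgroup of a real algebraic group.
  For $n \ge N$, Lemma \ref{lem:proper} shows that $\bar G$ acts properly on $\R^m \times \cV_n$,
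  where it acts on the second factor through its linear part.
  Hence the sets
  \begin{align*}
    C_n := \big\{ g \in \bar G : g \cdot ( \pi X_0, S_n(\pi X) ) = ( \pi Y_0, S_n(\pi Y) ) \big\}
  \end{align*}
  are compact. They decrease, and their intersection is empty if $\pi X$ and $\pi Y$ are not congruent.
  In that case some $C_n$ is empty.
  The orbits of a proper smooth action are separated by smooth invariant functions, by the slice theorem \cite{Palais}.
  Choose such a function $\Phi$ for our two orbits.
  Then $X' \mapsto \Phi( \pi X'_0, S_n(\pi X') )$ is the required invariant.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:classification}]
  Assume (a). Then $\pi$ is an injective analytic immersion.
  As $M$ is connected, no open subset of it is mapped into a hyperplane of $\R^m$.
  So the immersed curves whose image contains $m+1$ affinely independent points form an open dense set.
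  Each of them has a neighbourhood inside some $\cO_N$.
  Immersed curves in $M$ are congruent if and only if their images are.
  Now (b) follows from Theorem \ref{thm:visible}(ii). Clearly (b) implies (c).

  Assume that (a) fails. Then there are nonzero blind directions.
  Otherwise $\mathbf{K}/\mathbf{H}$ would be finite, hence a point by \eqref{eq:constants}, and $H$ would be the stabilizer of $w$ in $G$.

  Let $\cO$ be a nonempty open set of immersed curves.
  Since $\dim M \ge 2$, it contains a curve $X$ such that some blind direction at an interior point $X_{t_0}$ is not tangent to $X$.
  We can take $X$ real analytic: lift it to $G$ and approximate the logarithmic derivative of the lift by a polynomial.
  Extend the blind direction to a local vector field of blind directions.
  Let $\beta$ be a smooth function that is positive on a short interval $(t_1, t_2)$ around $t_0$ and zero elsewhere.
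  Let $X^s_t$ be the result of flowing $X_t$ along the vector field for time $s \beta(t)$.
  For small $s$ this deformation stays in $\cO$.
  By Theorem \ref{thm:blind}, no integral invariant defined on $\cO$ distinguishes $X^s$ from $X$.

  These curves are not congruent for small $s \neq 0$.
  To see this, take an analytic chart at $X_{t_1}$ in which $X$ runs along the first axis.
  The other coordinates of $X^s_t$ vanish just before $t_1$, and do not all vanish just after $t_1$.
  This is impossible for a reparametrization of the analytic curve $gX$. Hence (c) fails.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:nonlinear}]
  Fix a starting point $o \in U$, which we take as the origin.
  For a probe $\gamma$ at $o$, the state reached from $z(o)$ along $\gamma^s$ equals $z(o)$ when $s = 0$, because $\gamma^0$ retraces itself.
  Let $z'(\gamma) \in \R^n$ be the derivative of this state at $s=0$.
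  For $X$ in the domain of $F$ and starting at $o$, the response
  \begin{align*}
    \alpha_X(\gamma) := \frac{d}{ds}\Big|_{s=0} F( \gamma^s X )
  \end{align*}
  is a linear function of $z'(\gamma)$.
  So the $\alpha_X$ span a finite dimensional space $\cW_0$.
  For $x \in \fh$ and small $r$, invariance gives $\alpha_X( e^{rx} \gamma ) = \alpha_{e^{-rx} X}(\gamma)$.
  As in the proof of Theorem \ref{thm:blind}, it follows that $\cW_0$ is stable under $D_x$ for $x \in \fh$.

  We first show that the responses depend on a truncated signature only.
  Fix a probe $\gamma$. By convexity its dilation $\lambda \gamma$ is a probe for $0 \le \lambda \le 1$.
  Let $u(\lambda) \in \cW_0^*$ be evaluation at $\lambda\gamma$.
  This is a smooth function on $[0,1]$, and with $\eta$ as in \eqref{eq:grading} it solves
  \begin{align*}
    \lambda u'(\lambda) = D_\eta^\top u(\lambda).
  \end{align*}
  So its $k$-th Taylor coefficient at $0$ vanishes unless $k$ is an eigenvalue of $D_\eta$ on $\cW_0$.
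  The Taylor series is therefore a polynomial, of degree at most some $N \ge 2$ that does not depend on $\gamma$, and it solves the same equation.
  The difference between $u$ and this polynomial is a solution that vanishes to infinite order at $0$.
  It is zero, because a nonzero solution has norm at least $c \lambda^C$ on $(0,1]$ for some $c, C > 0$.

  By Picard iteration, the $k$-th Taylor coefficient in $\lambda$ of the state reached along $\lambda \gamma^s$ is
  \begin{align*}
    \sum_{i_1, \dots, i_k} ( V_{i_1} \cdots V_{i_k} \mathrm{id} )( z(o) ) \, \langle S(\gamma^s), x_{i_1} \cdots x_{i_k} \rangle.
  \end{align*}
  Hence every element of $\cW_0$ has the form $\xi \circ \delta$, where $\delta$ now belongs to the one-form $A = \sum_i x_i \, dX^i$.
  This form takes values in the tensor algebra truncated after order $N$, which we view as an algebra of matrices.

  The form $A$ is translation invariant. Identifying $y \in \ft$ with $\sum_i y^i x_i$, we get
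  \begin{align*}
    D_y( \xi \circ \delta ) = ( \xi \circ \ad y ) \circ \delta.
  \end{align*}
  Let $\cW_k$ be spanned by the results of applying at most $k$ operators $D_y$, $y \in \ft$, to $\cW_0$.
  The union $\cW$ of these spaces consists of functions $\xi \circ \delta$, so it is finite dimensional.
  By \eqref{eq:commutation}, \eqref{eq:grading} and induction on $k$, each $\cW_k$ is stable under $D_x$ for $x \in \fh$.
  Thus $\cW$ is stable under all $D_v$.

  Let $\xi \circ \delta \in \cW$.
  By Lemmas \ref{lem:parabolic} and \ref{lem:probes}, $\xi$ vanishes on the values of the curvature, which are spanned by the $[x_i, x_j]$.
  The same holds for $\xi \circ \ad y_1 \circ \dots \circ \ad y_k$.
  So $\xi$ vanishes on all iterated brackets of at least two letters.
  The integrand in \eqref{eq:variation} is a combination of such brackets, whence $\xi \circ \delta = 0$.

  Thus every $\alpha_X$ is zero.
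  For a deformation $X^s$ of $X$ with fixed endpoints, the probe $\gamma^s = X^s X^{-1}$ satisfies $F( \gamma^s X ) = F(X^s)$.
  So $F$ is constant along such deformations.
  Moving endpoints are handled as in Corollary \ref{cor:projective}.
\end{proof}

The second part of the next lemma is the algebraic core of the paper.
In terms of Wang's description of invariant connections \cite{Wang},
it says that every invariant connection on a vector bundle is flat if the stabilizer algebra is epimorphic.

\begin{lemma}
  \label{lem:flat}
  Let $\fh$ be epimorphic in $\fk$.
  \begin{enumerate}
    \item[(i)] An $\fh$-equivariant linear map from $\fk$ to a $\fk$-module that vanishes on $\fh$ is zero.
    \item[(ii)] Let $W$ be a finite dimensional vector space and $\Lambda : \fk \to \End W$ a linear map.
    If $[\Lambda x, \Lambda y] = \Lambda [x,y]$ for all $x \in \fh$ and $y \in \fk$, then $\Lambda$ is a representation of $\fk$.
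  \end{enumerate}
\end{lemma}
\begin{proof}
  (i) The map is a vector in a $\fk$-module of linear maps, and is annihilated by $\fh$.
  So it is $\fk$-equivariant, and its kernel $\mathfrak{j}$ is an ideal containing $\fh$.
  If $\fk/\mathfrak{j} \neq 0$, this quotient acts nontrivially on some module: the adjoint one, or a one dimensional one if the quotient is abelian.
  On that module $\fh$ acts trivially, a contradiction.

  (ii) We may complexify $W$. Put
  \begin{align*}
    C(y, y') := [\Lambda y, \Lambda y'] - \Lambda [y, y'].
  \end{align*}
  Let $x \in \fh$ act on $\End W$ by the commutator with $\Lambda x$.
  By the Jacobi identity $C$ is $\fh$-equivariant, and by assumption $C(\fh, \fk) = 0$.
  Suppose that $C$ takes values in a subspace $L \subset \End W$ on which the action of $\fh$ extends to a $\fk$-module structure.
  Then (i), applied to $y \mapsto C(y, \cdot) \in \Hom(\fk, L)$, gives $C = 0$.
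  We find such an $L$ by induction on $\dim W$.

  Suppose first that $\Lambda(\fk)$ preserves a subspace $0 \neq W' \neq W$.
  By induction $\Lambda$ is a representation on $W'$ and on $W/W'$.
  So $C$ takes values in the $\fk$-module $L = \Hom( W/W', W' )$.

  Otherwise extend $\Lambda$ to a homomorphism from the complex unital tensor algebra $T(\fk)$ to $\End W$.
  By Burnside's theorem it is onto.
  Let $\fk$ act on $T(\fk)$ by the derivations that extend the adjoint action.
  Then $\Lambda( x \cdot a ) = [\Lambda x, \Lambda a]$ for $x \in \fh$ and $a \in T(\fk)$.
  So the linear form $\tau := \operatorname{tr} \circ \, \Lambda$ is $\fh$-invariant.
  Its restriction to each tensor power of $\fk$ is a vector in a finite dimensional $\fk$-module. Hence $\tau$ is $\fk$-invariant.
  The trace form on $\End W$ is nondegenerate, so
  \begin{align*}
    \ker \Lambda = \{ a \in T(\fk) : \tau(ab) = 0 \text{ for all } b \in T(\fk) \}.
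  \end{align*}
  This ideal is $\fk$-stable, since $\tau( (y \cdot a) b ) = - \tau( a (y \cdot b) )$ for $y \in \fk$.
  We can therefore take $L = \End W = T(\fk) / \ker \Lambda$.
\end{proof}

\begin{lemma}
  \label{lem:probes}
  Let $\cW$ be a vector space of functions of the form $\xi \circ \delta$ on the probes at $o$, stable under $D_v$ for all $v \in \fg$.
  If $\xi \circ \delta \in \cW$, then $\xi( R(a,b) ) = 0$ for all $a, b \in T_o M$ with $a$ blind.
\end{lemma}
\begin{proof}
  The space $\cW$ is finite dimensional.
  Let $W := \cW^*$ and $\Lambda v := D_v^\top$.
  By \eqref{eq:commutation} and Lemma \ref{lem:flat}(ii), $\Lambda$ makes $W$ a $\fk$-module.

  Let $y, y' \in \fg$.
  Choose a smooth curve $P$ in $U$ from $o$ with $\dot P_0 = y' \cdot o$, and a smooth vector field $J$ along it with $J_0 = y \cdot o$.
  Let $f_j \ge 0$ be smooth, with integral one and with support in $(0, T/j)$.
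  Let $\gamma_j$ be a probe coming from a deformation of $P$ with variation field $f_j J$.
  For $x \in \fh$, formula \eqref{eq:variation} shows that
  \begin{align}
    \label{eq:limit}
    \delta( e^{rx} \gamma_j ) \longrightarrow R\big( (\Ad(e^{rx}) y) \cdot o, \ (\Ad(e^{rx}) y') \cdot o \big) \qquad \text{as } j \to \infty.
  \end{align}
  The derivatives in $r$ converge as well, because the integrand is $f_j(t)$ times a smooth function of $(r,t)$.

  Taking $r = 0$, we see that $\xi( R( y \cdot o, y' \cdot o ) )$ depends only on the function $\xi \circ \delta$.
  It thus defines an element $\rho(y,y') \in W$.
  Differentiating \eqref{eq:limit} at $r = 0$ gives
  \begin{align*}
    (\Lambda x) \, \rho(y, y') = \rho( [x,y], y' ) + \rho( y, [x,y'] ).
  \end{align*}
  So $y \mapsto \rho(y, \cdot)$ is an $\fh$-equivariant map from $\fk$ to the $\fk$-module $\Hom(\fg, W)$.
  It vanishes on $\fh$, since $\fh \cdot o = 0$. By Lemma \ref{lem:flat}(i) it is zero.
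\end{proof}

Property \eqref{eq:constants} defines the epimorphic subgroups of \cite{BienBorel}.
We need its consequence for all modules of the Lie algebra, rational or not, and include a proof.

\begin{lemma}
  \label{lem:algebraic}
  Let $\mathbf{H} \subset \mathbf{K}$ be complex linear algebraic groups that satisfy \eqref{eq:constants}, with Lie algebras $\fh \subset \fk$.
  In every complex $\fk$-module $W$, a vector annihilated by $\fh$ is annihilated by $\fk$.
\end{lemma}
\begin{proof}
  The variety $\mathbf{K}/\mathbf{H}$ is connected, so we may assume that $\mathbf{K}$ is.
  The affine group $\mathbf{K} / \mathbf{H} [\mathbf{K}, \mathbf{K}]$ has only constant regular functions.
  Hence it is trivial, and $\fk = \fh + [\fk, \fk]$.

  Let $\fh_1 \subset \fk_1$ be the graphs, in $\fk \oplus \mathfrak{gl}(W)$, of the actions of $\fh$ and $\fk$.
  Let $\tilde H \subset \tilde K$ be the smallest algebraic subgroups of $\mathbf{K} \times \GL(W)$ whose Lie algebras $\tilde\fh, \tilde\fk$ contain these graphs.
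  Both groups are connected, and $[\tilde\fk, \tilde\fk] = [\fk_1, \fk_1]$ by Chevalley's theorem on algebraic hulls \cite[\S 7]{Borel}.
  The algebraic group $\tilde H [\tilde K, \tilde K]$ has Lie algebra $\tilde\fh + [\fk_1, \fk_1]$, which contains $\fk_1$.
  So it equals $\tilde K$, and $\tilde\fk = \tilde\fh + \fk_1$.

  Let $H'$ be the preimage of $\mathbf{H}$ in $\tilde K$. It contains $\tilde H$, and $\tilde K / H' = \mathbf{K}/\mathbf{H}$.
  Write an element of the Lie algebra of $H'$ as $a + b$ with $a \in \tilde\fh$ and $b \in \fk_1$.
  Then $b$ projects into $\fh$, so $b \in \fh_1$.
  Thus $\tilde H$ is the identity component of $H'$.
  The finite group $H' / \tilde H$ acts on the regular functions on $\tilde K / \tilde H$ and fixes only the constants.
  Each such function therefore satisfies a monic polynomial equation with constant coefficients, and is constant by connectedness.
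  A vector annihilated by $\fh$ is fixed by $\tilde H$.
  Its orbit map is regular on $\tilde K / \tilde H$, hence constant.
\end{proof}

The last two lemmas give the positive half.
The first uses the convexity argument of Kempf and Ness \cite{KN}.
The second is close in spirit to the non-vanishing theorem of \cite{BG}.
We let $\GL_m(\R)$ act on $\bigoplus_{n=1}^N (\R^m)^{\otimes n}$, with its Euclidean norm.

\begin{lemma}
  \label{lem:proper}
  Let $\cV_N$ be the set of nonzero $q \in \bigoplus_{n=1}^N (\R^m)^{\otimes n}$ for which $u \mapsto |uq|$ is a proper function on $\SL_m(\R)$.
  A nonzero $q$ lies outside $\cV_N$ if and only if there is a traceless symmetric matrix $B$ of norm one with
  \begin{align}
    \label{eq:ray}
    | e^{tB} q | \le |q| \qquad \text{for all } t \ge 0.
  \end{align}
  The set $\cV_N$ is open and $\GL_m(\R)$-stable, and $\GL_m(\R)$ acts properly on it.
\end{lemma}
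\begin{proof}
  Suppose that $q_j \to q$, that $|\det u_j| = 1$ and $\|u_j\| \to \infty$, and that $|u_j q_j|$ stays bounded.
  We claim that \eqref{eq:ray} holds for some $B$.
  Write $u_j = k_j e^{t_j B_j}$ with $k_j$ orthogonal, $B_j$ traceless symmetric of norm one, and $t_j \to \infty$.
  We may assume $B_j \to B$.
  The function $t \mapsto |e^{t B_j} q_j|^2$ is a nonnegative combination of exponentials.
  It is therefore convex, and bounded on $[0, t_j]$ uniformly in $j$.
  Its limit is convex and bounded on $[0,\infty)$, hence nonincreasing. This proves the claim.

  The stated criterion follows.
  The $B$ range over a compact set and \eqref{eq:ray} is a closed condition, so $\cV_N$ is open.
  It is stable because $\SL_m(\R)$ is a normal subgroup.

  Finally let $q_j$ and $g_j q_j$ converge in $\cV_N$. We must find a convergent subsequence of $g_j$.
  Write $g_j = \lambda_j u_j$ with $\lambda_j > 0$ and $|\det u_j| = 1$.
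  Passing to a subsequence, and exchanging the two sequences if necessary, we may assume $\lambda_j \ge 1$.
  Then $\lambda_j |u_j q_j| \le |g_j q_j|$ is bounded.
  By the claim, $u_j$ stays in a compact set.
  So $|u_j q_j|$ is bounded away from zero, and $\lambda_j$ is bounded too.
\end{proof}

\begin{lemma}
  \label{lem:nondegenerate}
  A curve $X$ in $\R^m$ is nondegenerate if and only if $S_N(X) \in \cV_N$ for some $N$.
\end{lemma}
\begin{proof}
  This is clear for $m = 1$, so let $m \ge 2$.
  The signature of a curve in a hyperplane is fixed by an unbounded group of shears, so its truncations lie in no $\cV_N$.

  Conversely, let $S_N(X) \notin \cV_N$ for all $N$.
  The matrices $B$ that satisfy \eqref{eq:ray} for $q = S_N(X)$ are those for which $e^{tB} S_N(X)$ is bounded on $t \ge 0$.
  They form a decreasing sequence of nonempty compact sets, so one $B$ works for all $N$.
  Choose orthonormal coordinates in which $B$ is diagonal, with entries $b_1, \dots, b_m$ and $b_1 > 0$. Then
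  \begin{align}
    \label{eq:weights}
    \langle S(X), x_{i_1} \cdots x_{i_n} \rangle = 0 \qquad \text{whenever } b_{i_1} + \dots + b_{i_n} > 0.
  \end{align}
  Fix $r \ge 0$ and indices $j_1, \dots, j_r \neq 1$. With $t_0 = 0$ and $t_{r+1} = T$, consider the entire function
  \begin{align*}
    f(\zeta_0, \dots, \zeta_r)
    &:= \int_{0 < t_1 < \dots < t_r < T} \exp\Big( \sum_{i=0}^r \zeta_i ( X^1_{t_{i+1}} - X^1_{t_i} ) \Big) \, dX^{j_1}_{t_1} \cdots dX^{j_r}_{t_r} \\
    &= \sum_{k_0, \dots, k_r \ge 0} \zeta_0^{k_0} \cdots \zeta_r^{k_r} \, \langle S(X), x_1^{k_0} x_{j_1} x_1^{k_1} \cdots x_{j_r} x_1^{k_r} \rangle.
  \end{align*}
  By \eqref{eq:weights} it is a polynomial.
  By the first line it is bounded for purely imaginary arguments, so it is constant.
  Hence every word that contains $x_1$ has coefficient zero.
  So $X$ has the same signature as its projection to the hyperplane on which the first coordinate vanishes.
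\end{proof}

\end{document}
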